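# Optimal Stopping Rules for Locating a Difference Between Two Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a sequential test, fed with samples from two unknown distributions $p$ and $q$ over $n$ symbols, stops and declares $p\ne q$. We ask how long it must run if it also has to name one symbol $i$ with $p_i<q_i$. The test is not told $\epsilon=d_{\rm tv}(p,q)$, and it may name a wrong symbol with probability at most $\delta\le1/3$. We give a rule that stops, with probability at least $2/3$, within

$$O\left(\frac{n\log(1/\delta)}{\epsilon}+\frac{n\log^2(1/\delta)}{\epsilon^2\log(n/\delta)}+\frac{\sqrt{n\ell}+\ell}{\epsilon^2}\right)$$

samples, where $\ell=\log\log(e^e/\epsilon)$. For $\epsilon$ below an absolute constant this is optimal, even if $q$ is known to be uniform. The first two terms are necessary at every $\epsilon$, and the third at some distance in every interval $[\epsilon^2,\epsilon]$. Thus, at a small constant distance, naming one symbol is harder than estimating the distance and as hard as learning both distributions. For every $q$ with no probability above $9/10$, we also determine up to constant factors the distance at which a given number of samples suffices, and we attain it without knowing $q$.

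**Keywords and phrases** property testing, sequential hypothesis testing, A/B testing, multiple testing

## 1 Introduction

An experiment that detects a difference between two populations is usually expected to say where the difference lies. If the outcomes are search queries or purchased products, one wants at least one query or product whose frequency has changed, together with the direction of the change.

Detection alone is well understood. Daskalakis and Kawase [2] studied stopping rules that reject the hypothesis $p=q$ without being given $\epsilon=d_{\rm tv}(p,q)$. They showed that an iterated logarithm $\ell\approx\log\log(1/\epsilon)$ is unavoidable, and gave a two-sample rule using $O(n\ell/(\epsilon^2\log n))$ samples. Fawzi, Flammarion, Garivier and Oufkir [5], building on [3], obtained the optimal bound $n^{2/3}\ell^{1/3}/\epsilon^{4/3}+(\sqrt{n\ell}+\ell)/\epsilon^2$.

For $n=2$, Theorem 4 of [2] adds that deciding *which* Bernoulli parameter is larger costs no more, up to constants, than detecting that they differ. We ask what becomes of this statement on a larger alphabet. Call $i$ a *witness* if $p_i<q_i$. We want a policy that, after each sample, decides either to

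(i) draw another sample, or

(ii) stop and name a witness.

We are not aware of earlier work on the sample complexity of this task. The closest we know is a subroutine of Falahatgar et al. [4], which lists $O(1/\epsilon)$ candidate symbols to be examined later with conditional samples. Confidence sequences for multinomials [10] give valid statements about individual symbols, and sequential discovery has been studied when the experimenter chooses which population to sample [8]. In our model, testing each symbol with a Chernoff bound and taking a union bound uses $O(n(\log(n/\delta)+\ell)/\epsilon^2)$ samples, where $\delta$ is the error probability.

We determine the optimal bound. For $\epsilon$ below an absolute constant, our results are as follows.

1. For constant $\delta$, the cost apart from the iterated logarithm is $\Theta(n/\epsilon+n/(\epsilon^2\log n))$. At constant distance this is linear in $n$, whereas the distance can be estimated from $O(n/\log n)$ samples [12].
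2. For $\delta\ge1/n$ and $\epsilon\le1/\log n$, that cost is $\Theta(n\log^2(1/\delta)/(\epsilon^2\log n))$. In testing, a majority vote reduces the error to $\delta$ at a factor $O(\log(1/\delta))$. Here no such amplification exists.
3. The price of not knowing $\epsilon$ is additive. It is the term $(\sqrt{n\ell}+\ell)/\epsilon^2$ that detection already pays.
4. For each $q$ with $\max_iq_i\le9/10$, an explicit quantity $\rho_q(m)$ gives the distance at which a budget of $m$ samples suffices. A rule that knows neither $q$ nor $n$ matches, up to constants, the best rule designed for $q$.

### 1.1 Model

Let $p,q$ be distributions over $[n]=\{1,\dots,n\}$, where $n\ge2$. Theorems 1 and 4 also allow a countable alphabet. A *locating rule* receives one sample from each distribution per step and may use private randomness. At a stopping time $\tau$, possibly infinite, it outputs a symbol. It *errs* if it stops and that symbol is not a witness.

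A rule is *$\delta$-sound* if it errs with probability at most $\delta$ on every pair $(p,q)$. When $p=q$ there are no witnesses, so a sound rule is proper in the sense of [2]. A rule is *$\delta$-sound for $q$* if the guarantee holds for this one $q$ and all $p$. Such a rule may depend on $q$, as in one-sample testing.

Throughout, $0<\delta\le1/3$, logarithms are natural, and

$$L=\log(1/\delta)>1,\qquad H_i=\log(i/\delta),\qquad \ell(\epsilon)=\log\log(e^e/\epsilon).$$

We write $d_{\rm tv}(p,q)=\sum_i(q_i-p_i)_+$ and $\chi^2(p,q)=\sum_i(p_i-q_i)^2/q_i$. Our worst-case bounds are expressed through

$$k(n,\epsilon,\delta)=\frac{nL}{\epsilon}+\frac{nL^2}{\epsilon^2H_n},\qquad h(n,\epsilon)=\frac{\sqrt{n\ell(\epsilon)}+\ell(\epsilon)}{\epsilon^2}.$$

In the analysis we number the support of $q$ so that $q_1\ge q_2\ge\cdots$, and define

$$\phi(x,i)=\min\left\{x,\ L+L\sqrt{x/H_i}\right\},\qquad \rho_q(m)=\frac1m\sum_i\phi(mq_i,i).$$

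The function $\phi$ is nonincreasing in $i$. In $x$ it is concave, nondecreasing and 1-Lipschitz, and it vanishes at $0$. Hence $\rho_q(m)$ is nonincreasing and $m\rho_q(m)$ is nondecreasing. Since $H_i\ge L$,

$$\min\{x,L\}\le\phi(x,i)\le2\sqrt{Lx},\qquad\text{and}\qquad\phi(x,i)\ge\tfrac L2\left(1+\sqrt{x/H_i}\right)\ \text{ if }x\ge L.\tag{1}$$

### 1.2 Our results

Below, $c$ and $C$ are positive absolute constants and $m$ is a positive integer. We begin with the lower bounds, which hold even when $q$ is explicit.

▶ **Theorem 1** (Lower Bound for Each Reference)**.** *Suppose that $\max_iq_i\le9/10$. For every $m$ and every rule that is $\delta$-sound for $q$, there is a $p$ with $d_{\rm tv}(p,q)\ge\rho_q(m)/8000$ and $\Pr[\tau\le m]<2/3$.*

▶ **Theorem 2** (Worst-Case Lower Bound)**.** *Let $q$ be uniform on $[n]$ and let $0<\epsilon\le c$. For every rule that is $\delta$-sound for $q$,*

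*(a) there is a $p$ with $d_{\rm tv}(p,q)\ge\epsilon$ and $\Pr[\tau\le c\,k(n,\epsilon,\delta)]<2/3$;*

*(b) there is a $p$ with $d=d_{\rm tv}(p,q)\in[\epsilon^2,\epsilon]$ and $\Pr[\tau\le c\,h(n,d)]<2/3$.*

Part (b) concerns detection only and is essentially due to [2, 5]. We include a proof of the form we need. The next theorem matches both parts with both distributions unknown.

▶ **Theorem 3** (Worst-Case Upper Bound)**.** *For every $n$ and $\delta$ there is a $\delta$-sound rule such that, for all $p\ne q$ and $\epsilon=d_{\rm tv}(p,q)$,*

$$\Pr\big[\tau\le C\,(k(n,\epsilon,\delta)+h(n,\epsilon))\big]\ge2/3.$$

▶ **Theorem 4** (Upper Bound for Each Reference)**.** *There are $\delta$-sound rules $T_1,T_2,\dots$, depending on neither the distributions nor the alphabet size, with the following properties.*

*(a) The rule $T_m$ has $\Pr[\tau\le Cm]\ge2/3$ whenever $d_{\rm tv}(p,q)\ge C\rho_q(m)$.*

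*(b) For every $m\ge3$, the single rule $T_1$ has $\Pr[\tau\le Cm]\ge2/3$ whenever*

$$d_{\rm tv}(p,q)\ge C\left(\rho_q(m)+\frac{(L+\log\log m)^2}{\sqrt{\delta m}}\right).$$

Since $\rho_q(m)\le C\rho_q(Cm)$, Theorems 1 and 4(a) match. They are optimal for each reference in the sense of Valiant and Valiant [13]. The functional $\rho_q$ resembles the rate $\sum_i\min\{q_i,\sqrt{q_i/(m\log m)}\}$ of Jiao, Han and Weissman [9] for distance estimation. Their logarithm comes from polynomial approximation, while ours comes from the extreme fluctuations among many symbols.

As an example, fix $\delta$ and $1<\alpha<2$, and let $q_i\propto i^{-\alpha}$ on the positive integers. Splitting the sum at $i=m^{1/\alpha}$ and using (1) gives $\rho_q(m)=\Theta(m^{1/\alpha-1})$, which dominates the additional term in Theorem 4(b). So the optimal number of samples is $\Theta(\epsilon^{-\alpha/(\alpha-1)})$ as $\epsilon\to0$, with no iterated logarithm, although $\epsilon$ is unknown.

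When both distributions are unknown, the direction of the inequality defining a witness is immaterial for the worst-case bound. We claim no lower bound for the variant in which $q$ is explicit and a symbol with $p_i>q_i$ is wanted.

## 2 Known Results

Besides the inequalities of Markov, Chebyshev and Chernoff, we use the following consequence of Cauchy–Schwarz. For probability measures $P\ll Q$ and any event $E$,

$$P(E)^2\le Q(E)\cdot\mathbb E_Q\big[(dP/dQ)^2\big].\tag{2}$$

For $m$ samples from $p$ versus $m$ samples from $q$, the last factor is at most $e^{m\chi^2(p,q)}$.

▶ **Theorem 5** ([3])**.** *Given sample access to distributions $p,q$ over $[n]$, one can distinguish $p=q$ from $d_{\rm tv}(p,q)>\eta$ with error probability at most $\gamma$ using*

$$O\left(\frac{n^{2/3}\log^{1/3}(1/\gamma)}{\eta^{4/3}}+\frac{\sqrt{n\log(1/\gamma)}+\log(1/\gamma)}{\eta^2}\right)$$

*samples.*

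By the AM–GM inequality, the first term is at most $n/\eta+\log(1/\gamma)/\eta^2$.

## 3 Lower bounds

In this section $q$ is fixed, so its samples count as private randomness. Put $\Delta_i=\phi(mq_i,i)/(20m)$. This sequence is nonincreasing and sums to $\rho_q(m)/20$. Moreover $\Delta_i\le q_i/20$, and (1) gives

$$v_i:=m\Delta_i^2/q_i\le L/100.\tag{3}$$

Let $I$ be a finite subset of the support of $q$ with $1\notin I$, and let $S=\sum_{i\in I}\Delta_i$. For $\sigma\subseteq I$, obtain $p^\sigma$ from $q$ by moving mass $\Delta_i$ from each $i\in\sigma$ to symbol 1. The witnesses are exactly the elements of $\sigma$, and $d_{\rm tv}(p^\sigma,q)=\sum_{i\in\sigma}\Delta_i$. We first show that for a random $\sigma$, no single witness stands out.

▶ **Lemma 6.** *Suppose that $S\ge200\Delta_1$, and that a rule errs with probability at most $\delta$ on every $p^\sigma$ at distance at least $S/40$ from $q$. Then $\Pr[\tau\le m]<2/3$ for some $p^\sigma$ at distance at least $S/20$.*

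**Proof.** Include each $i\in I$ in $\sigma$ independently with probability $1/10$, and let $\omega$ be the resulting law. Let $\mathcal G$ be the set of $\sigma$ at distance at least $S/20$. The distance has mean $S/10$ and variance at most $\Delta_1S/10$, so $\omega(\mathcal G)\ge4/5$.

Write $P_\sigma$ for probability under $p^\sigma$, and $Y_i$ for the count of $i$ among the first $m$ samples. Let $E_\sigma$ be the event that

$$Y_1\le mp_1^\sigma+5\sqrt{mp_1^\sigma}\qquad\text{and}\qquad Y_i\ge mp_i^\sigma-\sqrt{8mq_iH_i}\quad\text{for all }i\in\sigma.$$

By Chebyshev's and Chernoff's inequalities, $P_\sigma(E_\sigma^c)\le\frac1{25}+\sum_{i\ge2}(\delta/i)^4<\frac1{20}$.

Fix $i\in\sigma$ and let $u=p_1^\sigma-\Delta_i\ge q_i$. On the first $m$ samples, the likelihood ratio of $P_\sigma$ to $P_{\sigma\setminus i}$ is

$$\Lambda_i=(1+\Delta_i/u)^{Y_1}(1-\Delta_i/q_i)^{Y_i}\le\exp\left(\frac{\Delta_iY_1}{u}-\frac{\Delta_iY_i}{q_i}\right).$$

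On $E_\sigma$, using $p_1^\sigma\le2u$ and $Y_i\ge0$, we have

$$\frac{\Delta_iY_1}{u}\le m\Delta_i+v_i+5\sqrt{2v_i},\qquad \frac{\Delta_iY_i}{q_i}\ge m\Delta_i-v_i-\frac{\Delta_i}{q_i}\min\left\{mq_i,\sqrt{8mq_iH_i}\right\}.$$

Since $\frac{\Delta_i}{q_i}\le\frac L{20}\big(\frac1{mq_i}+\frac1{\sqrt{mq_iH_i}}\big)$, the last subtracted term is at most $L(1+\sqrt8)/20<L/5$. By (3),

$$\log\Lambda_i\le L/50+\sqrt{L/2}+L/5\le L.$$

Thus $\Lambda_i\le1/\delta$ on $E_\sigma$.

Let $O_i$ be the event that the rule outputs $i$ by time $m$. As $\omega(\sigma)=\omega(\sigma\setminus i)/9$,

$$\sum_{\sigma\in\mathcal G}\sum_{i\in\sigma}\omega(\sigma)P_\sigma(O_i\cap E_\sigma)\le\frac1{9\delta}\sum_{\sigma\in\mathcal G}\sum_{i\in\sigma}\omega(\sigma\setminus i)P_{\sigma\setminus i}(O_i)\le\frac19.$$

To see the last step, group the terms by $\sigma'=\sigma\setminus i$. Each such $\sigma'$ has distance at least $S/20-\Delta_1\ge S/40$, and the events $O_i$ with $i\notin\sigma'$ are disjoint errors under $p^{\sigma'}$.

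Adding the probabilities of an error and of $E_\sigma^c$, we obtain

$$\sum_{\sigma\in\mathcal G}\omega(\sigma)P_\sigma[\tau\le m]\le\frac19+\frac13+\frac1{20}<\frac12<\frac23\,\omega(\mathcal G),$$

which proves the lemma. ◀

**Proof of Theorem 1.** Write $\rho=\rho_q(m)$. If $\Delta_1<\rho/8000$, we can choose $I$ with $S\ge\rho/40\ge200\Delta_1$, and Lemma 6 applies.

Otherwise, let $p_1=q_1-\Delta_1$ and scale up the remaining probabilities proportionally. The distance is $\Delta_1\ge\rho/8000$, and $m\chi^2(p,q)=v_1/(1-q_1)\le L/10$. When the samples come from $q$, the rule stops with probability at most $\delta$. Hence (2) gives $\Pr[\tau\le m]\le\delta^{0.45}<2/3$ under $p$. ◀

**Proof of Theorem 2.** (a) Let $m=\lfloor c\,k(n,\epsilon,\delta)\rfloor$, which is positive because $\epsilon\le c$. One of the two terms of $k$ is at least $m/(2c)$. Therefore, for small enough $c$,

$$\rho_q(m)\ge\min\left\{1,\ \frac{nL}m+L\sqrt{\frac n{mH_n}}\right\}\ge\min\left\{1,\frac{\epsilon}{\sqrt{2c}}\right\}\ge8000\,\epsilon,$$

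and Theorem 1 applies.

(b) We combine Paninski's mixture [11] with the disjoint time windows of [2]. Form $b=\lfloor n/2\rfloor\ge n/3$ pairs of symbols. Within each pair, move mass $d/b$ in an independent uniformly random direction, where $d\le1/3$. Every resulting distribution is at distance $d$ from $q$. For $t\le y/d^2$ samples, the likelihood ratio of this mixture has second moment

$$\mathbb E\Big(1+\frac{2nd^2}{b^2}\sum_{j=1}^b\xi_j\Big)^t\le\cosh(2ny/b^2)^b\le\exp\big(\min\{6y,\ 54y^2/n\}\big),$$

where the $\xi_j$ are independent uniform signs.

Let $\ell=\ell(\epsilon)$, $y_0=\sqrt n/100$ and $y_1=(\sqrt{n\ell}+\ell)/24$. The exponent above is at most $0.0054$ for $y=y_0$, and at most $\ell/2$ for $y=y_1$.

Suppose that (b) fails, and let $d\in[\epsilon^2,\epsilon]$. Since $\ell(d)\le2\ell$, for $c\le1/48$ the rule stops under the mixture by time $y_1/d^2$ with probability at least $2/3$. By (2), it stops by time $y_0/d^2$ with probability at most $(e^{0.0054}/3)^{1/2}<7/12$. So it stops in the window $(y_0/d^2,y_1/d^2]$ with probability at least $1/12$. By (2) again, this window has probability at least $e^{-\ell/2}/144$ when $p=q$.

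Since $y_1/y_0\le9\ell$, the windows for $d=\epsilon(9\ell)^{-j/2}$, $j=0,1,\dots$, are disjoint. At least $2(e^\ell-e)/\log(9\ell)$ of these values lie in $[\epsilon^2,\epsilon]$. For small enough $c$, the probabilities of their windows sum to more than 1, a contradiction. ◀

▶ **Remark.** For uniform $q$ we have $\Delta_i\ge\Delta_1/\sqrt{1+\log n}$. When $n\ge600$, Lemma 6 therefore applies directly with $I=\{2,\dots,n\}$, and in the proof of (a) we get $S/40\ge\rho_q(m)/1600\ge5\epsilon$. So for these $n$, part (a) holds even under the promise $d_{\rm tv}(p,q)\ge\epsilon$.

With both distributions unknown, it also holds, up to constants and on $2n-1$ symbols, for the weaker task of naming any symbol whose two probabilities differ. Take two copies of $[n]$ and identify their symbols 1. Let $P$ mix $p^\sigma$ on the first copy and $q$ on the second with equal weights, and let $Q$ do the reverse. Then $P$ and $Q$ differ exactly on the copies of $\sigma$, and $d_{\rm tv}(P,Q)=d_{\rm tv}(p^\sigma,q)/2$. One sample from each can be simulated with at most two samples from $p^\sigma$, so Lemma 6 applies.

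## 4 Upper bounds

At the sample sizes we aim for, it may be that no particular witness is likely to look significant. Instead, we show that each witness passes a stringent test more often than the test's level. We then choose the levels so that some witness is likely to pass.

### 4.1 Screening one symbol

A *Poisson sample of size $m$* consists of independent $\mathrm{Poi}(m)$ numbers of draws from $p$ and from $q$, with each draw given an independent uniform mark in $[0,1]$. Counts belonging to different symbols, different distributions or disjoint intervals of marks are independent Poisson variables.

Let $u_r=\Pr[\mathrm{Bin}(4r,1/2)\ge3r]$. To *screen symbol $i$ at level $t\in(0,1)$*, take the least $r$ with $u_r\le t$ and cut $[0,1]$ into $4r$ equal intervals. The symbol wins an interval if it occurs there more often in the sample from $q$ than in the sample from $p$, with ties decided by fair coins. It *passes* if it wins at least $3r$ intervals. Screens of different symbols are independent. Repeated sign tests are also the basis of distilled sensing [7].

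▶ **Lemma 7.** *A non-witness passes with probability at most $t$. A witness $i$ passes with probability at least*

$$\min\left\{0.85,\ \frac t4\exp\left(\frac{m(q_i-p_i)}{144\big(1+\sqrt{mq_i/\log(1/t)}\big)}\right)\right\}.$$

**Proof.** We have $u_0=1$ and $u_r\ge\frac5{16}u_{r-1}$. Hence $u_r\ge t/4$ and $t\ge4^{-r}$, and the latter gives $4r\ge\log(1/t)$.

Let $D$ be the difference of independent Poisson variables with means $\mu=mq_i/(4r)$ and $\nu=mp_i/(4r)$. Each interval is won independently with probability $(1+\beta)/2$, where

$$\beta=\sum_{j\ge1}\big(\Pr[D=j]-\Pr[D=-j]\big).$$

We use the identity $\nu^j\Pr[D=j]=\mu^j\Pr[D=-j]$. If $\mu\le\nu$, it gives $\beta\le0$, which proves the first claim. If $\mu>\nu$, every summand is nonnegative, so for all $\theta$,

$$\beta\ge\mathbb E\sin(\theta D)=e^{-(\mu+\nu)(1-\cos\theta)}\sin\big((\mu-\nu)\sin\theta\big).$$

Put $x=(\mu-\nu)/(1+\sqrt\mu)$ and $z=\min\{1/3,\pi/(2x)\}$. Choose $\theta\in[0,\pi/2]$ with $\sin\theta=z/(1+\sqrt\mu)$. Since $1-\cos\theta\le\sin^2\theta$,

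$$\beta\ge e^{-2/9}\sin(zx)\ge\min\{x/6,\ 4/5\}.$$

If $\beta\ge4/5$, each interval is lost with probability at most $0.1$. By Chebyshev's inequality, the symbol then fails with probability at most $0.36r/(0.6r+1)^2\le0.15$.

Otherwise $x/6\le\beta<4/5$. Compared with fair coins, the probability of each passing pattern is multiplied by at least $((1+\beta)^3(1-\beta))^r$. The function $3\log(1+\beta)+\log(1-\beta)$ is concave and is at least $\beta/6$ at both ends of $[0,4/5]$. So the symbol passes with probability at least $u_re^{r\beta/6}\ge\frac t4e^{rx/36}$. Substituting $x$ and using $4r\ge\log(1/t)$ completes the proof. ◀

### 4.2 The case when the alphabet size is unknown

Our rules are built from the following stage. Step 3 is a weighted Bonferroni test (see [6]). Step 4 is in the spirit of false discovery rate control [1].

> **Algorithm 1:** Stage$(m,s)$, for $s\ge L$
>
> 1. Draw $m$ pilot samples from $q$. For each observed symbol $i$, let $N_i$ be its count and $R_i$ its rank by decreasing count, with ties broken arbitrarily. Set $a_i=\phi(N_i,R_i)$, $A=\sum_ia_i$ and $w_i=a_i/A$.
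> 2. Draw a fresh Poisson sample of size $m$.
> 3. If some observed symbol $i$ passes at level $e^{-s}w_i$, **return** one such symbol.
> 4. Let $B$ be the set of observed symbols with $R_i\ge s^2/\delta$ that pass at level $sw_i$. If $|B|\ge8s/\delta$, **return** a uniformly random element of $B$.
> 5. Otherwise, end the stage without a symbol.

The weights are nonincreasing in the rank, so $w_i\le1/R_i$. Every level $t$ used for symbol $i$ therefore satisfies

$$t\le\sqrt{\delta/R_i}.\tag{4}$$

Step 4 is useful because most of its error is proportional to the probability of stopping. That part needs no union bound over stages.

▶ **Lemma 8.** *The stage returns a non-witness with probability at most $\frac\delta2\Pr[\text{it returns a symbol}]+2e^{-s}$.*

**Proof.** Condition on the pilot. Step 3 errs with probability at most $\sum_ie^{-s}w_i=e^{-s}$. The number of non-witnesses in $B$ is a sum of independent indicators with mean at most $s$. It reaches $4s$ with probability at most $(e/4)^{4s}\le e^{-s}$. If it does not, and Step 4 returns a symbol, that symbol is wrong with probability at most $\delta/2$. ◀

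Next we show that the pilot is an adequate substitute for knowing $q$. Let $\lambda_i=mq_i$ and $M=m\rho_q(m)$. Call $i$ *covered* if $\lambda_i\ge L$ and $N_i\ge\lambda_i/2$, and let $U$ be the sum of $\lambda_i$ over the uncovered symbols.

▶ **Lemma 9.** $\mathbb E[A+U]\le7M$.

**Proof.** A symbol with $\lambda_i<L$ contributes $\lambda_i=\phi(\lambda_i,i)$ to $U$. By Chebyshev's inequality, any other symbol contributes at most $4\le4\phi(\lambda_i,i)$ in expectation. So $\mathbb EU\le4M$.

Let $N_{(j)}$ be the $j$th largest count. Concavity and the Lipschitz property give

$$A=\sum_j\phi(N_{(j)},j)\le2M+\sum_j(N_{(j)}-2\lambda_j)_+\le2M+\sum_i(N_i-2\lambda_i)_+.$$

The last step follows by integrating over $z>0$ the inequality

$$\#\{j:2\lambda_j\le z<N_{(j)}\}=\big(\#\{i:N_i>z\}-\#\{i:2\lambda_i>z\}\big)_+\le\#\{i:2\lambda_i\le z<N_i\}.$$

Finally, $(N_i-2\lambda_i)_+\le\min\{N_i,(N_i-\lambda_i)^2/(4\lambda_i)\}$, whose expectation is at most $\min\{\lambda_i,1\}\le\phi(\lambda_i,i)$. So $\mathbb EA\le3M$. ◀

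▶ **Lemma 10.** *There is an absolute constant $C_0$ such that the stage returns a symbol with probability at least $0.8$ whenever*

$$d_{\rm tv}(p,q)\ge C_0\min\left\{\frac sL\,\rho_q(m),\ \ \rho_q(m)+\frac{s^2}{\sqrt{\delta m}}\right\}.\tag{5}$$

**Proof.** By Lemma 9, $A+U\le140M$ with probability at least $0.95$. Fix such a pilot, and suppose that the conditional probability of returning a symbol is less than $0.85$. We show that (5) then fails for large $C_0$. This suffices, because $0.95\cdot0.85>0.8$.

Let $W$ be the set of covered witnesses. For $i\in W$, concavity and (1) give $a_i\ge\frac L4\big(1+\sqrt{\lambda_i/H_{R_i}}\big)$. By (4) and Lemma 7, a symbol $i\in W$ passes at each level $t$ used for it with probability at least

$$\min\left\{0.85,\ \tfrac t4e^{g_i}\right\},\qquad\text{where }g_i=\frac{Lm(q_i-p_i)}{1000\,a_i}.\tag{6}$$

Put $G=\sum_{i\in W}w_ig_i$. The uncovered witnesses contribute at most $U$ to $m\,d_{\rm tv}(p,q)$, so

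$$m\,d_{\rm tv}(p,q)\le U+1000\,AG/L.\tag{7}$$

We bound $G$ in two ways. Both use Jensen's inequality in the following form: if a nonempty $V\subseteq W$ has total weight $w(V)$ and $\sum_{i\in V}w_ie^{g_i}\le Z$, then

$$\sum_{i\in V}w_ig_i\le w(V)\log\frac Z{w(V)}\le w(V)\log Z+1.\tag{8}$$

*First bound.* In Step 3, every passing probability is below $0.85$. These probabilities also sum to less than 2, because the screens are independent and $1-e^{-2}>0.85$. By (6),

$$\sum_{i\in W}w_ie^{g_i}\le8e^s\le e^{4s}.\tag{9}$$

Hence $G\le5s$ by (8), and (7) gives $d_{\rm tv}(p,q)=O(s\rho_q(m)/L)$.

*Second bound.* We have $\mathbb E|B|<16s/\delta$. Otherwise Chebyshev's inequality would give $|B|\ge8s/\delta$ with probability at least $11/12$. Split $W$ into three parts.

- $V_0$ consists of the symbols of rank below $s^2/\delta$. By (1) and Cauchy–Schwarz, $A\,w(V_0)\le2\sum_{i\in V_0}\sqrt{LN_i}\le2s\sqrt{Lm/\delta}$.
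- $V_1$ consists of the other symbols that belong to $B$ with probability at least $0.85$. There are at most $20s/\delta$ of them, each of weight at most $\delta/s^2$. So $w(V_1)\le20/s$.
- $V_2$ is the remainder. By (6) and the bound on $\mathbb E|B|$, we have $\sum_{i\in V_2}w_ie^{g_i}\le64/\delta$.

Apply (8) to $V_0\cup V_1$ using (9), and separately to $V_2$. This gives $G\le4s\,w(V_0)+L+87$. By (7),

$$m\,d_{\rm tv}(p,q)=O\big(M+s^2\sqrt{m/\delta}\big).$$

Together, the two bounds contradict (5) when $C_0$ is large. ◀

We now chain the stages.

> **Algorithm 2:** Locating rule $T_m$
>
> **for** $j=1,2,\dots$ **do**
>
> - Let $m_j=2^{j-1}m$ and $s_j=\log(8j^2/\delta)$.
> - Run Stage$(m_j,s_j)$ on fresh samples. If it returns a symbol, output that symbol and stop.

▶ **Lemma 11.** *The rule $T_m$ is $\delta$-sound. If (5) holds for $(m_j,s_j)$, then $\Pr[\tau\le600m_j]\ge0.79$.*

**Proof.** Multiply the bound of Lemma 8 by the probability of reaching stage $j$, and sum over $j$. The rule stops at most once, so its error probability is at most $\frac\delta2+\frac\delta4\sum_jj^{-2}<\delta$.

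The first $j$ stages request at most $6m_j$ samples in expectation, and hence more than $600m_j$ with probability at most $0.01$. By Lemma 10, the rule continues past stage $j$ with probability at most $0.2$. ◀

**Proof of Theorem 4.** For (a), apply Lemma 11 with $j=1$. Here $s_1\le3L$, and we use the first term of the minimum in (5). For (b), take the stage of $T_1$ with $m\le m_j<2m$. Then $s_j=O(L+\log\log m)$ and $\rho_q(m_j)\le\rho_q(m)$, and we use the second term. ◀

### 4.3 The case when the alphabet size is known

To prove Theorem 3, we first estimate $\epsilon=d_{\rm tv}(p,q)$ within a factor $O(n)$. Only $O(\log n)$ stages then remain, and their union bound costs a constant factor.

▶ **Lemma 12.** *There are a sequential procedure and an absolute constant $C_1\ge1$ with the following property. If $p\ne q$, then with probability at least $0.98$ the procedure stops within $O(n/\epsilon+h(n,\epsilon))$ samples and outputs some $\eta\in[\epsilon/4,\ C_1n\epsilon]$.*

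**Proof.** Let $p'$ and $q'$ be the equal mixtures of $p$ and of $q$ with the uniform distribution. Then

$$d_{\rm tv}(p',q')=\epsilon/2,\qquad\chi^2(p',q')\le\frac n2\sum_i(p_i-q_i)^2\le n\epsilon^2.$$

For $r=1,2,\dots$, run the tester of Theorem 5 on $(p',q')$ with accuracy $2^{-r}$ and error $\gamma_r=(10r)^{-8}$. At the first rejection, output $\eta=2^{-r}$.

Run $r$ uses at most $Kn4^r\log(1/\gamma_r)$ samples, for an absolute constant $K\ge1$. Put $C_1=\sqrt{2K}$. If $2^{-r}\ge C_1n\epsilon$, we compare with the input $(q',q')$ through (2), and find that the run rejects with probability at most

$$\big(\gamma_r\cdot\gamma_r^{-1/2}\big)^{1/2}=(10r)^{-2}.$$

These probabilities sum to less than $0.017$.

Let $r^*$ be the least $r$ with $2^{-r}<\epsilon/2$, so that $2^{-r^*}\ge\epsilon/4$. This run rejects with probability at least $1-10^{-8}$. For $r\le r^*$ we have $\log(1/\gamma_r)=O(\ell(\epsilon))$. The sample sizes of these runs therefore sum to $O(n/\epsilon+h(n,\epsilon))$. ◀

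**Proof of Theorem 3.** Obtain $\eta$ from Lemma 12. Then run $T_m$ on fresh samples with $m=\lceil C_2\,k(n,\eta,\delta)\rceil$, where $C_2\ge1$ is chosen below. The rule is $\delta$-sound whatever the value of $\eta$.

Condition on the event in Lemma 12, and write $k=k(n,\epsilon,\delta)$. Then $k/(C_1n)^2\le k(n,\eta,\delta)\le16k$. The first stage with $m_j\ge C_2k$ therefore satisfies

$$m_j=O(C_2k),\qquad j\le2+2\log_2(C_1n).$$

In particular $s_j=O(L+\log\log(8n))$. None of the implicit constants in this paragraph or the next two depends on $C_2$.

Splitting the sum at $\sqrt n$, and using $H_n/L\le1+\log n\le2\sqrt n$, we get

$$\sum_{i\le n}\frac1{H_i}\le\frac{\sqrt n}L+\frac{2n}{H_n}\le\frac{4n}{H_n}.$$

By Cauchy–Schwarz,

$$\rho_q(m_j)\le\bar\rho:=\frac{nL}{m_j}+2L\sqrt{\frac n{m_jH_n}}\le\frac{3\epsilon}{\sqrt{C_2}}.$$

We claim that the minimum in (5) is $O(\bar\rho)$ at stage $j$. If $L\ge\log\log(8n)$, then $s_j=O(L)$, and the first term is $O(\bar\rho)$. Otherwise $1/\delta\le\log(8n)$, so $s_j^2/\sqrt\delta$ and $H_n$ are both $O(\log(8n))$. In that case $s_j^2/\sqrt{\delta m_j}=O(\sqrt{n/(m_jH_n)})$, and the second term is $O(\bar\rho)$.

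Thus (5) holds at stage $j$ once $C_2$ is a large enough absolute constant. By Lemmas 11 and 12, the rule stops within $O(k+h(n,\epsilon))$ samples with probability at least $0.98\cdot0.79>2/3$. ◀
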